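# Para-Gaussian Expansions with Relative Error in Neural Networks: Rare Events, Whole Layers and Large Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgeworth expansions describe a fixed number of neurons in a random network of width $n$ and fixed depth, up to an additive error that is a power of $1/n$. We expand the logarithm of the density instead, and obtain at every order $m$ an approximation with relative error $(Cm/n)^m$ and additive error $e^{-cn}$. It covers exponentially rare events and the joint law of an entire layer, for any measurable non-linearity of at most linear growth. When the infinite-width kernel recursion is stable, the bound is uniform over depths up to $e^{cn}$. For tanh-like networks with biases in the chaotic phase, it is uniform over all depths.

## 1 Introduction

A randomly initialised neural network becomes easier to describe as its width $n$ grows. In the limit its neurons are independent Gaussians, whose covariance follows a deterministic recursion over the layers [MRH+18]. At fixed depth, the error in this description is of order $1/n$ [FHM+25, CP25]. Nica and Ortmann [NO24] identified the $1/n$ term in the characteristic function produced by one layer, and called laws with such a term *para-Gaussian*. They later proved a total variation bound $O(n^{-2})$ for deep networks [NO26]. Celli [Cel26a] obtained $O(n^{-m})$ for every $m$ using Edgeworth expansions.

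These expansions have three limitations. Their error is additive, so they do not determine probabilities smaller than every power of $1/n$. They describe a fixed number of neurons, whereas a layer has $n$. They also fix the depth, and growing depth is left open in [Cel26a].

This article addresses all three by placing the corrections in the exponent. The main theorem is stated in Section 2. We apply it to the tails of one neuron in Section 3 and to a whole layer in Section 4. In both cases the non-Gaussian effect is no longer a small correction. Section 5 treats arbitrary depth and gives the recursion that produces the coefficients. The remaining proofs are in Appendix A.

## 2 Exponential Para-Gaussian Distributions

We evaluate the network on $d$ inputs, so each neuron is a vector in $\mathbb R^d$. Let $z^0_1,\dots,z^0_n$ be iid copies of a random vector $z^0$. Let $b\ge0$, and let $\varphi$ be a Borel function applied coordinatewise. For $\ell,i\geq1$ put

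$$z^{\ell}_i=\sqrt b\,g^\ell_i\mathbf 1+\frac1{\sqrt n}\sum_{j=1}^nW^\ell_{ij}\,\varphi(z_j^{\ell-1}),$$

with independent standard Gaussians $g_i^\ell,W_{ij}^\ell$. Given the earlier layers, the $z_i^\ell$ are iid $\mathcal N(0,\Sigma^\ell)$, where

$$\Sigma^\ell=\frac1n\sum_{j=1}^nY(z_j^{\ell-1}),\qquad Y(z)=b\mathbf 1\mathbf 1^T+\varphi(z)\varphi(z)^T.$$

Let $\mathcal K(\Sigma)$ be the mean of $Y$ under $\mathcal N(0,\Sigma)$. The infinite-width kernels are $K^1=\mathbb EY(z^0)$ and $K^{\ell+1}=\mathcal K(K^\ell)$. They may be singular.

Let $\mathbb S_\ell$ be the space of symmetric matrices whose range lies in that of $K^\ell$, with inner product $\langle x,x'\rangle=\operatorname{tr}(xx')$ and norm $|\cdot|$. Inverses and determinants of kernels are taken on this range. Let $J_\ell:\mathbb S_\ell\to\mathbb S_{\ell+1}$ be the derivative of $\mathcal K$ at $K^\ell$. Its existence needs no smoothness of $\varphi$, as the proof of Lemma 9 shows.

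**Definition 1.** Let $M\ge1$ and $0<\rho<1$. The network is ***$(M,\rho)$-stable up to depth $L$*** if:

- $b\le M$, $|\varphi(u)|\le M(1+|u|)$ and $\mathbb Ee^{|z^0|^2/M}\le M$;
- the non-zero eigenvalues of $K^1,\dots,K^L$ lie in $[1/M,M]$;
- $\|J_{\ell+s-1}\cdots J_\ell\|\le M\rho^s$ whenever $1\le\ell<\ell+s\le L$.

At a fixed depth, the last two conditions always hold for large enough $M$. Their purpose is to make the constants independent of $L$.

Write $K=K^L$ and $V=V^L$, where

$$V^1=\operatorname{Cov}Y(z^0),\qquad V^{\ell+1}=J_\ell V^\ell J_\ell^*+\operatorname{Cov}_{\mathcal N(0,K^\ell)}Y.\tag{1}$$

This is the known recursion for the fourth cumulant [Yai20, Han24, NO26], and $V^1$ is the kernel $C'$ of [NO24]. Define the operator $B$ on $\mathbb S_L$ by $Bx=\frac12K^{-1}xK^{-1}$. We study the vector $Z=(z^L_1,\dots,z^L_k)$ of $k$ neurons, whose Gaussian approximation is $\gamma=\mathcal N(0,K)^{\otimes k}$.

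**Definition 2.** For $y=(y_1,\dots,y_k)\in\mathbb R^{kd}$ let $w(y)=\frac1n\sum_{i\le k}(y_iy_i^T-K)$. The ***exponential para-Gaussian*** of order $m$, with coefficients $\Phi_j$ and radius $\delta$, is the positive measure

$$\mathcal P_m(dy)=1_{\{|w(y)|\le\delta\}}\exp\Big(\sum_{j=0}^mn^{1-j}\,\Phi_j\big(w(y);\tfrac kn\big)\Big)\gamma(dy).$$

**Theorem 3.** *Fix $d,M,\rho$ and $\kappa\ge1$. There are $c,C,\delta>0$, depending only on these numbers, with the following property. For every network that is $(M,\rho)$-stable up to depth $L$, there are functions $\Phi_j(\,\cdot\,;\tau)$, for $j\ge0$ and $0\le\tau\le\kappa$, which do not depend on $n$. Whenever*

$$1\le m\le cn,\qquad 1\le k\le\kappa n,\qquad L\le e^{cn},$$

*every Borel set $A\subset\mathbb R^{kd}$ satisfies*

$$\big|\mathbb P(Z\in A)-\mathcal P_m(A)\big|\le\Big(\frac{Cm}n\Big)^m\mathcal P_m(A)+e^{-cn}.\tag{2}$$

*More precisely, the law of $Z$ is $(1+\mathfrak e)\mathcal P_m+\nu$, where $\sup|\mathfrak e|\le(Cm/n)^m$ and $\nu$ is a positive measure of mass at most $e^{-cn}$.*

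*Each $\Phi_j$ is the real part of a holomorphic function bounded by $C(Cj)^j$ on the complex ball $|w|<2\delta$, where $0^0=1$. The first two satisfy*

$$\Phi_0=\tfrac12\big\langle Bw,V(\mathrm{Id}+\tau BV)^{-1}Bw\big\rangle+O(|w|^3),\qquad\Phi_1=-\tfrac12\log\det(\mathrm{Id}+\tau BV)+O(|w|).\tag{3}$$

The characteristic function has a similar expansion, at frequencies up to order $\sqrt n$.

**Theorem 4.** *Under the same conditions on the network, $m$ and $L$, there are analytic functions $\psi_j$, independent of $n$ and $k$, with $\psi_j(0)=0$ and the following property. For any $k$ and any $\lambda\in\mathbb R^{kd}$ with $|\lambda|^2\le cn$, put $A_\lambda=\sum_i\lambda_i\lambda_i^T$. Then*

$$\mathbb Ee^{\mathrm i\lambda\cdot Z}=\exp\Big(-\tfrac12\langle A_\lambda,K\rangle+\sum_{j=0}^mn^{1-j}\psi_j(A_\lambda/n)\Big)(1+\mathfrak e),\qquad|\mathfrak e|\le(Cm/n)^m.$$

*Here $\psi_0(x)=\frac18\langle x,Vx\rangle+O(|x|^3)$. If $L=1$, then $\psi_j=0$ for $j\ge1$.*

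Taking $L=k=1$, $b=0$, $m=2$ and fixed $\lambda$ gives the formula in Theorem 2 of [NO24]. Taking the supremum over $A$ in (2) gives the total variation rate $n^{-m}$ of [Cel26a], now for a whole layer, uniformly over stable depths, and without smoothness or invertibility assumptions. Choosing $m$ to be a small multiple of $n$ makes the entire error exponentially small.

Rare events in deep networks have been studied through large deviation principles [MPT24, Vog24, MPP+26]. These determine probabilities up to a factor $e^{o(n)}$, while (2) gives the prefactor to all orders on the range it covers. Gaussian approximation with growing depth is treated in [Cel26b], and depth-uniform concentration under batch normalisation in [JDB23].

Our method descends from Cramér's tilting [Cra38] and the saddlepoint approximation [Dan54]. The closest analytic results are the Laplace approximations for a single iid sum in [Bol86] and, to all orders, in [AL05]. We prove a complex version that can be iterated through any number of layers without loss.

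**Remark 5 (scope and sharpness).** Our tail assumptions are stronger than the polynomial growth allowed in [Cel26a, NO26] and the exponential moments in [NO24]. For the calibrated ReLU $\sqrt2u_+$, the constant $M$ grows with $L$, so we make no depth-uniform claim for it. Three features of Theorem 3 cannot be removed.

1. *The additive term.* For the ReLU with $b=0$ and $z^0\sim\mathcal N(0,1)$, we have $\mathbb P(Z=0)\ge2^{-n}$, but $\gamma(\{0\})=0$.
2. *The growth exponent.* Take $\varphi(u)=|u|^p$ with $p>1$, $z^0\sim\mathcal N(0,1)$, $L=1$ and $k=n$. One neuron makes $\Sigma^1\ge2(K+\delta)$ with probability at least $e^{-Cn^{1/p}}$. So (2) fails for $A=\{|w|>\delta\}$.
3. *The exponential depth range.* Take $\varphi=\operatorname{sign}$, $b=0$ and $z^0\sim\mathcal N(0,\mathrm{Id}_2)$. Then $K^\ell=\mathrm{Id}_2$ and $\|J_\ell\|=2/\pi$, so the network is stable at all depths. In each layer, the $n$ products of the two signs all agree with conditional probability at least $2^{-n}$. From then on, the two coordinates are equal up to sign. This is a $\gamma$-null event, so (2) fails at $L=2^n$.

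## 3 A Single Input: Connection to Cramér's Theorem

For one neuron, Theorem 3 gives a network version of Cramér's tail expansion. From now on $G$ denotes a standard Gaussian.

**Corollary 6.** *In Theorem 3, let $d=k=1$ and $K=1$. For large $n$, uniformly in $0\le u\le c'\sqrt n$ with $c'>0$ small,*

$$\frac{\mathbb P(Z>u)}{\mathbb P(G>u)}=\exp\Big(\frac{Vu^4}{8n}+O\Big(\frac{1+u^2}n+\frac{u^6}{n^2}\Big)\Big).$$

*Proof.* Let $\mathcal E(y)=n\Phi_0+\Phi_1$, evaluated at $w=(y^2-1)/n$ and $\tau=1/n$. By (3), $\mathcal E(u)$ has the form of the stated exponent. Cauchy's estimates give $|\mathcal E'(y)|\le Cy(1+y^2)/n$. For a small $c_1$ and $u\le y\le c_1\sqrt n$, put $s=(y^2-u^2)/2$. Then

$$|\mathcal E(y)-\mathcal E(u)|\le C(1+u^2+s)s/n\le s/2.$$

Given $G>u$, the variable $(G^2-u^2)/2$ is stochastically dominated by a unit exponential. So for $u\le c_1\sqrt n/2$,

$$\mathcal P_1\big((u,c_1\sqrt n]\big)=e^{\mathcal E(u)}\,\mathbb P(G>u)\big(1+O((1+u^2)/n)\big).$$

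By (6) below, $\Sigma^L\le2$ outside an exponentially unlikely event, so $\mathbb P(Z>c_1\sqrt n)$ is exponentially small. For small $c'$, this probability and the additive term in (2) are exponentially smaller than the last display. ∎

For the calibrated ReLU with $b=0$ and $z^0=G$, recursion (1) gives $V=5L$. At fixed depth and $u=n^{3/8}$, the tail exceeds the Gaussian tail by the factor $\exp((5L/8+o(1))\sqrt n)$. An Edgeworth expansion of fixed order can supply only a polynomial factor.

## 4 A Whole Layer: Dependence Between Neurons

In [NO24] the neurons of a layer are described as iid. They are only conditionally iid, as the mixed cumulants of order $1/n$ in [NO26] show. Over a whole layer this dependence has an effect of order one, which we can compute.

**Corollary 7.** *Fix $L$ and let $k/n\to\tau\in(0,\infty)$. Put $\Gamma=\tau B^{1/2}VB^{1/2}$, an operator on $\mathbb S_L$. Then*

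$$d_{TV}(Z,\gamma)\longrightarrow d_{TV}\big(\mathcal N(0,\mathrm{Id}+\Gamma),\mathcal N(0,\mathrm{Id})\big).$$

*The distance between $Z$ and $k$ independent copies of $z_1^L$ has the same limit.*

*Proof.* By Theorem 3, $d_{TV}(Z,\gamma)=\int(1-d\mathcal P_1/d\gamma)_+\,d\gamma+O(1/n)$. Under $\gamma$ we have $\operatorname{Cov}(y_iy_i^T)=B^{-1}$, so $\sqrt{n/\tau}\,B^{1/2}w$ converges in law to a standard Gaussian $g$ in $\mathbb S_L$. By (3), $d\mathcal P_1/d\gamma$ converges in law to

$$\det(\mathrm{Id}+\Gamma)^{-1/2}\exp\big(\tfrac12\langle g,\Gamma(\mathrm{Id}+\Gamma)^{-1}g\rangle\big).$$

This is the likelihood ratio of the two Gaussians in the statement, which proves the first claim.

For one neuron, (3) gives $(1+\mathfrak e)\,d\mathcal P_1/d\gamma=1+O((1+|y|^4)/n)$ on $|y|\le n^{1/4}$. By (6), the complement has probability at most $Ce^{-c\sqrt n}$ under both the true and the Gaussian law. The squared Hellinger distance between these laws is therefore $O(n^{-2})$. For $k$ independent copies it is $O(1/n)$, and the second claim follows. ∎

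In the ReLU example with $k=n$, the limit is $d_{TV}(\mathcal N(0,1+5L/2),\mathcal N(0,1))$.

## 5 Many Layers: Uniformity in Depth

The sign network of Remark 5 fails because its inputs eventually merge. For smooth sigmoids in the chaotic phase of [PLR+16, SGGS17], nearby inputs separate again, and the depth restriction disappears.

**Theorem 8.** *Let $\varphi\in C^1$ be odd, bounded and concave on $[0,\infty)$, with $\varphi'(u)\ge a_1e^{-a_2u^2}$ for some $a_1,a_2>0$. Let $b>0$ and $z^0\sim\mathcal N(0,K^0)$, where $K^0_{\alpha\beta}=b+x_\alpha\cdot x_\beta$ for distinct inputs $x_1,\dots,x_d$. Let $q_*$ be the unique solution of $q=b+\mathbb E\varphi(\sqrt qG)^2$, and suppose that*

$$\chi:=\mathbb E\varphi'(\sqrt{q_*}G)^2>1.$$

*Then Theorems 3 and 4 hold for every $L\ge1$, with constants depending only on $\varphi$, $b$, $\kappa$ and the inputs.*

This covers sufficiently large multiples of $\tanh$, $\operatorname{erf}$ and $\arctan$. The proof is in Appendix A.4. The rest of this section sets up the recursion behind all three theorems.

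Constants $c,C>0$ may change from line to line and depend only on $d,M,\rho,\kappa$. Constants $c_r,C_r$ may also depend on a radius $r$. On complexified spaces, $\langle\cdot,\cdot\rangle$ is bilinear and $|\cdot|$ is the Hermitian norm.

### 5.1 One layer

A ***step*** consists of the following data.

- Two Euclidean spaces $\mathbb X,\mathbb X'$ of dimension at most $d^2$, whose complexifications carry norms with $|\cdot|\le\|\cdot\|\le M|\cdot|$.
- A holomorphic function $\Lambda(x,t)$ on $\{|x|,|t|<s_0\}\subset\mathbb X_{\mathbb C}\times\mathbb X'_{\mathbb C}$, with $|\Lambda|\le1$.
- For each real $x$ with $|x|<s_0$, a random vector $\xi\in\mathbb X'$ with $\mathbb E_xe^{\langle t,\xi\rangle}=e^{\Lambda(x,t)}$.

We require the mean $\mu(x)=\nabla_t\Lambda(x,0)$ to satisfy $\mu(0)=0$ and $\|D\mu(0)x\|\le\rho\|x\|$. We write $\bar\xi$ for the average of $n$ independent copies of $\xi$.

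Put $X^\ell=\Sigma^\ell-K^\ell$ for $\ell\geq1$, and set $X^0=0$ and $\mathbb S_0=\{0\}$.

**Lemma 9.** *There is $s_0=s_0(d,M)\le1/(2M)$ such that for each $0\le\ell<L$ there is a step from $\mathbb S_\ell$ to $\mathbb S_{\ell+1}$ in which $\bar\xi$ has the law of $X^{\ell+1}$ given $X^\ell=x$. Each $\mathbb S_\ell$ carries one norm, and on $\mathbb S_L$ it is $|\cdot|$.*

*Proof.* Take $\xi=Y(z_1^\ell)-K^{\ell+1}$. Suppose $\ell\ge1$. For real $x\in\mathbb S_\ell$ with $|x|\le1/(2M)$, the law $\mathcal N(0,K^\ell+x)$ has density

$$\exp\Big(-\tfrac12\log\det(\mathrm{Id}+(K^\ell)^{-1}x)+\tfrac12\big\langle(K^\ell)^{-1}-(K^\ell+x)^{-1},zz^T\big\rangle\Big)\tag{4}$$

with respect to $\mathcal N(0,K^\ell)$. Under the latter law, $Y$ is positive semidefinite with mean $K^{\ell+1}$, so it annihilates $\ker K^{\ell+1}$ almost surely. Thus $\xi\in\mathbb S_{\ell+1}$ under both laws.

The product of (4) and $e^{\langle t,\xi\rangle}$ is the exponential of a holomorphic function of $(x,t)$ bounded by $C(|x|+|t|)(1+|z|^2)$. For small $s_0$, its Gaussian expectation is holomorphic and within $1/2$ of $1$. Its logarithm is $\Lambda$. For $\ell=0$, use the moment assumption on $z^0$ in the same way.

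For $\ell\ge1$ we have $\mu(x)=\mathcal K(K^\ell+x)-K^{\ell+1}$, so $D\mu(0)=J_\ell$. The norms

$$\|x\|_\ell=\max_{0\le s\le L-\ell}\rho^{-s}|J_{\ell+s-1}\cdots J_\ell x|$$

have the required properties. ∎

Let $\rho_1=(1+\rho)/2$. By Cauchy's estimates we can fix $r_0\le s_0/4$ such that, in any step, $\|\mu(x)\|\le\rho_1\|x\|$ for $\|x\|\le r_0$. For such $x$ and $|t|\le s_0/2$, we also have $|\Lambda(x,t)-\langle t,\mu(x)\rangle|\le C|t|^2$. Applying this in each coordinate direction gives, for real $x$,

$$\mathbb E_xe^{sn|\bar\xi-\mu(x)|}\le Ce^{Cs^2n}\quad(0\le s\le c),\qquad\mathbb P_x(|\bar\xi-\mu(x)|\ge s)\le Ce^{-cs^2n}\quad(0\le s\le1).\tag{5}$$

For $r\le r_0$, let $\Omega,\Omega'$ be the complex balls $\|x\|<r$ in the two spaces, and let $U,U'$ be their sets of real points. The next result moves an exponential $e^{nF}$ backwards through a step.

**Proposition 10.** *There are $\varepsilon_0,c_0>0$, independent of $r$, such that the following holds for every step, $0<r\le r_0$ and $1\le m\le c_rn$. Let $F$ be holomorphic on $\Omega'$, with $F(0)=0$ and $\|F\|_\infty<\varepsilon_0r^2$. For complex $|\omega|<2c_r/m$, there is a function $T_\omega F$ on $\Omega$ with these properties.*

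1. *It is jointly holomorphic in $x$, $\omega$ and any parameters on which $F$ depends holomorphically. If $F$ depends on $\omega$, then the Taylor coefficient of $T_\omega F$ of order $j\le m$ in $\omega$ is determined by those of $F$ of order at most $j$, by a rule independent of $n$ and $m$.*
2. *$\|T_\omega F-F\circ\mu\|_\infty\le\frac14(1-\rho_1)\|F\|_\infty$.*
3. *For $x\in U$, we have $\big|\mathbb E_x[1_{U'}(\bar\xi)e^{nF(\bar\xi)}]-e^{nT_{1/n}F(x)}\big|\le e^{-c_0r^2n}$.*

*The leading term is $T_0F(x)=F(a)-\langle t,a\rangle+\Lambda(x,t)$, where $t$ is the small solution of $t=\nabla F(a)$, $a=\nabla_t\Lambda(x,t)$.*

The proof is in Appendix A.1. Since $m\ge1$, decreasing $c_r$ lets us assume that $n$ is large in terms of $r$.

### 5.2 Iterating over the layers

Let $U_\ell(r)$ be the real ball $\|x\|_\ell<r$ in $\mathbb S_\ell$, and let $p_\ell(r)=\mathbb P(X^\ell\notin U_\ell(r))$.

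**Lemma 11.** *We have $p_\ell(r_0)\le C\ell e^{-cn}$. For $r\le r_0$, we have $p_\ell(r)\le\max_{i\le\ell}p_i(r_0)+C_re^{-cr^2n}$.*

*Proof.* Call a transition from $X^i\in U_i(r_0)$ *quiet* if $\|X^{i+1}-\mu(X^i)\|_{i+1}\le(1-\rho_1)r/2$. By (5), this has conditional probability at least $1-Ce^{-cr^2n}$. A quiet transition ends in $U_{i+1}(r_0)$, so taking $r=r_0$ gives the first bound.

Choose $T$ with $\rho_1^Tr_0<r/2$. Then $T$ quiet transitions lead from $U_{\ell-T}(r_0)$ into $U_\ell(r)$. If $\ell<T$, start from $X^0=0$ instead. ∎

When $L\le e^{cn}$ with $c$ small and $n$ is large, Lemma 11 gives a constant $c_*>0$ with

$$\max_{\ell\le L}p_\ell(r_0)\le e^{-c_*n}.\tag{6}$$

**This is our only use of the depth restriction.** From now on we assume (6), and constants may also depend on $c_*$.

**Proposition 12.** *There are $\varepsilon,c>0$, independent of $r$, such that the following holds for $0<r\le r_0$ and $1\le m\le c_rn$. Let $F$ be holomorphic on the complex ball $|x|<r$ of $\mathbb S_L$, with $F(0)=0$ and $\|F\|_\infty<\varepsilon r^2$. There is a function $\Psi_\omega(F)$, holomorphic in $|\omega|<2c_r/m$ and in parameters of $F$, whose Taylor coefficients in $\omega$ of order at most $m$ do not depend on $n$ or $m$. It satisfies*

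$$|\Psi_\omega(F)|\le\tfrac12\|F\|_\infty,\qquad\Big|\mathbb E\big[1_{U_L(r)}(X^L)e^{nF(X^L)}\big]-e^{n\Psi_{1/n}(F)}\Big|\le e^{-cr^2n}.\tag{7}$$

*Moreover, for complex $|t|\le\varepsilon r/2$,*

$$\big|\Psi_0(\langle t,\cdot\rangle)-\tfrac12\langle t,Vt\rangle\big|\le C|t|^3/r.\tag{8}$$

*Proof.* Take $\varepsilon\le\varepsilon_0$. Starting from $F_L=F$, define

$$a_\ell=(T_\omega F_{\ell+1})(0),\qquad F_\ell=T_\omega F_{\ell+1}-a_\ell,\qquad\Psi_\omega(F)=\sum_{\ell=0}^{L-1}a_\ell,$$

using the step from $\mathbb S_\ell$ to $\mathbb S_{\ell+1}$. The Schwarz lemma gives $\|F_{\ell+1}\circ\mu\|_\infty\le\rho_1\|F_{\ell+1}\|_\infty$. With $\rho_2=(1+\rho_1)/2$, part 2 of Proposition 10 then gives

$$\|F_\ell\|_\infty\le\rho_2\|F_{\ell+1}\|_\infty,\qquad|a_\ell|\le\tfrac12(1-\rho_2)\|F_{\ell+1}\|_\infty.$$

So the recursion is well defined and $\sum|a_\ell|\le\frac12\|F\|_\infty$. The claims about holomorphy and coefficients follow from part 1.

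Now set $\omega=1/n$ and $E_\ell=\mathbb E[1_{U_\ell(r)}(X^\ell)e^{nF_\ell(X^\ell)}]$. By part 3,

$$|E_{\ell+1}-e^{na_\ell}E_\ell|\le e^{-c_0r^2n}+e^{\varepsilon r^2n}p_\ell(r).$$

We use this only for $\ell\ge\ell_1=\max(0,L-n)$. If $\ell_1=0$, then $E_{\ell_1}=1$. Otherwise, $\|F_{\ell_1}\|_\infty$ and $\sum_{\ell<\ell_1}|a_\ell|$ are at most $C\rho_2^n$. Hence $E_{\ell_1}$ is within $p_{\ell_1}(r)+Cn\rho_2^n$ of $\exp(n\sum_{\ell<\ell_1}a_\ell)$.

Every partial product of the factors $e^{na_\ell}$ has modulus at most $e^{\varepsilon r^2n}$. The total error is therefore at most

$$Cn\,e^{2\varepsilon r^2n}\big(e^{-c_0r^2n}+\max_\ell p_\ell(r)+\rho_2^n\big).$$

By Lemma 11 and (6), the bracket is at most $C_re^{-cr^2n}$. Choosing $\varepsilon\le c/4$ gives (7), with a smaller $c$.

For (8), take $\omega=0$ and $F=\langle t,\cdot\rangle$, and let $t\to0$. Write $t_\ell=\nabla F_\ell(0)$. The formula for $T_0$ gives

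$$t_\ell=J_\ell^*t_{\ell+1}+O(|t|^2)\quad(\ell\geq1),\qquad a_\ell=\tfrac12\langle t_{\ell+1},\nabla_t^2\Lambda(0,0)\,t_{\ell+1}\rangle+O(|t|^3).$$

Here $\nabla^2_t\Lambda(0,0)$ is the covariance of $Y$ in (1). Summing over $\ell$ identifies the quadratic Taylor polynomial of $\Psi_0(\langle t,\cdot\rangle)$ as $\frac12\langle t,Vt\rangle$. The function is bounded by $\varepsilon r^2/2$ on $|t|<\varepsilon r$, so Cauchy's estimates give (8). ∎

## 6 Conclusion

With the corrections in the exponent, the para-Gaussian approximation holds to all orders in relative error and describes an entire layer. Stability of the kernel recursion makes the errors summable over depth. Two questions remain open here: the expansion outside the ball $|w|\le\delta$, and a depth-uniform version at criticality, where the contraction in Proposition 12 is lost.

## A Proofs

### A.1 Proof of Proposition 10

We will choose a large constant $D$, then a small $\beta$, then $\varepsilon_0$, and finally $c_r$. Only the last depends on $r$.

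**The saddle point.** Put $h=(1-\rho_1)r/(4M)$ and $\eta=\|F\|_\infty/r^2<\varepsilon_0$. For $x\in\Omega$, the Euclidean ball of radius $4h$ about $\mu(x)$ lies in $\Omega'$. On the ball of radius $3h$, Cauchy's estimates give $|\nabla F|\le C\eta r$ and $\|\nabla^2F\|\le C\eta$.

For $|t|\le ch$ we have $|\nabla_t\Lambda(x,t)-\mu(x)|\le C|t|\le h/4$. If $\varepsilon_0$ is small, the map $t\mapsto\nabla F(\nabla_t\Lambda(x,t))$ is therefore a contraction of the ball $|t|\le ch$. Its fixed point $t$ is holomorphic in $x$ and in parameters, being a uniform limit of iterates. With $a=\nabla_t\Lambda(x,t)$, we have

$$|t|\le C\eta r,\qquad|a-\mu(x)|\le\min(C\eta r,h/4).$$

Define $T_0F$ as in the statement. Since $\Lambda(x,0)=0$, we have $\Lambda(x,t)-\langle t,a\rangle=O(|t|^2)$. Hence

$$|T_0F(x)-F(\mu(x))|\le C\eta^2r^2\le C\varepsilon_0\|F\|_\infty.\tag{9}$$

**The correction series.** For $|y|\le h$, set

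$$R(y)=F(a+y)-F(a)-\langle t,y\rangle,\qquad\tilde R(y)=\Lambda(x,t+y)-\Lambda(x,t)-\langle a,y\rangle.$$

Then $|R(y)|\le C\varepsilon_0|y|^2$ and $|\tilde R(y)|\le C|y|^2$. In orthonormal coordinates, expand

$$e^{\sigma^{-2}R(\sigma v)}=\sum_\alpha f_\alpha v^\alpha,\qquad e^{\sigma^{-2}\tilde R(\sigma v)}=\sum_\alpha g_\alpha v^\alpha.$$

Both $f_\alpha$ and $g_\alpha$ are polynomials in $\sigma$ with the parity of $|\alpha|$. Thus

$$\pi_j(\omega)=\sum_{|\alpha|=j}\alpha!\,f_\alpha g_\alpha$$

is a polynomial in $\omega=\sigma^2$, and $\pi_0=1$.

Let $j\ge1$ and $|\sigma|D\sqrt j\le h$. Cauchy's estimates on polydiscs of radii $D\sqrt j/d$ and $\sqrt j/d$ give, for $|\alpha|=j$,

$$|f_\alpha|\le e^{C\varepsilon_0D^2j}\Big(\frac d{D\sqrt j}\Big)^j,\qquad|g_\alpha|\le e^{Cj}\Big(\frac d{\sqrt j}\Big)^j.$$

Also $\sum_{|\alpha|=j}\alpha!\le(d^2j)^j$. Taking $D$ large and $\varepsilon_0\le D^{-2}$, we obtain

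$$|\pi_j(\omega)|\le4^{-j}\qquad\text{for }|\omega|\le h^2/(D^2j).\tag{10}$$

**Definition of $T_\omega$.** Let $\beta\le1/(2D^2)$ and $N=\lfloor\beta h^2n\rfloor$. Write $\pi_j(\omega)=\sum_p\pi_{j,p}\omega^p$, and set

$$S_n=\sum_{j\le N}\pi_j(1/n),\qquad\varsigma_p=\sum_{j\ge0}\pi_{j,p}.$$

By (10), $|\pi_{j,p}|\le4^{-j}(j/(\beta h^2))^p$ for $j\ge1$. Using $j^p\le p!\,e^j$, we get $|\varsigma_0-1|\le1/3$ and $|\varsigma_p|\le(C_rp)^p$ for $p\ge1$.

Next we bound $S_n-\sum_{p<m}\varsigma_pn^{-p}$. If $1\le j\le N$, then $1/n$ is at most half the radius in (10). The Taylor remainder of $\pi_j$ therefore contributes at most $2\cdot4^{-j}(j/(\beta h^2n))^m$. If $j>N$, then $j/(\beta h^2n)>1$, and the terms $\pi_{j,p}n^{-p}$ with $p<m$ contribute at most $m4^{-j}(j/(\beta h^2n))^m$. Summing over $j$ shows that

$$\varsigma^*:=n^m\Big(S_n-\sum_{p<m}\varsigma_pn^{-p}\Big)\quad\text{satisfies}\quad|\varsigma^*|\le(C_rm)^m.$$

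Define

$$S(\omega)=\sum_{p<m}\varsigma_p\omega^p+\varsigma^*\omega^m,\qquad T_\omega F=T_0F+\omega\log S(\omega).$$

Then $S(1/n)=S_n$. If $c_r$ is small, $|S(\omega)-1|\le1/2$ on $|\omega|<2c_r/m$.

All the series converge uniformly, which gives holomorphy. For fixed $F$, the coefficient of order $j\le m$ in $T_\omega F$ involves only $T_0F$ and $\varsigma_0,\dots,\varsigma_{j-1}$. It therefore does not involve $n$ or $m$. As a function of $F$ it is bounded and holomorphic along complex lines, hence locally Lipschitz. So changing $F$ by $O(\omega^{j+1})$ does not change the coefficients up to order $j$. This proves part 1.

If $F=0$, then $R=0$ and $S\equiv1$. The Schwarz lemma along the complex line through $F$ gives $|\log S(\omega)|\le\|F\|_\infty/(\varepsilon_0r^2)$. Together with (9), this proves part 2 when $\varepsilon_0$ and then $c_r$ are small.

**Comparison with the expectation.** Let $x\in U$, $\sigma=n^{-1/2}$ and $y=\bar\xi-a$. By independence, for small $v$,

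$$\mathbb E_x\big[e^{n\langle t,y\rangle}e^{\langle v,\sqrt ny\rangle}\big]=e^{n(\Lambda(x,t)-\langle t,a\rangle)}\sum_\alpha g_\alpha v^\alpha.$$

Let $\Pi(y)=\sum_{|\alpha|\le N}f_\alpha(\sqrt ny)^\alpha$ be the Taylor polynomial of $e^{nR(y)}$ of degree $N$. Comparing coefficients of $v$ gives the exact identity

$$\mathbb E_x\big[e^{n(F(a)+\langle t,y\rangle)}\Pi(y)\big]=e^{nT_0F(x)}S_n=e^{nT_{1/n}F(x)}.$$

It remains to bound the mean of

$$\mathcal R=\big|1_{U'}(\bar\xi)e^{nF(\bar\xi)}-e^{n(F(a)+\langle t,y\rangle)}\Pi(y)\big|.$$

The homogeneous part of degree $j$ of $e^{nR(y)}$ has modulus at most $e^{C\varepsilon_0r^2n}(|y|/h)^j$. Put $\vartheta=|\bar\xi-\mu(x)|$.

- If $\vartheta\le h/4$, then $\bar\xi\in U'$ and $|y|\le h/2$. Hence $\mathcal R\le e^{C\varepsilon_0r^2n}2^{-N}$.
- If $\vartheta>h/4$, then $|y|\le2\vartheta$. For $j\le N$ we have $(|y|/h)^j\le e^{2\beta hn\vartheta}$, and $|\langle t,y\rangle|\le\beta h\vartheta$ when $\varepsilon_0$ is small. Hence $\mathcal R\le(N+2)e^{C\varepsilon_0r^2n}e^{3\beta hn\vartheta}$.

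For small $\beta$, (5) gives

$$\mathbb E_x\big[1_{\vartheta>h/4}\,e^{3\beta hn\vartheta}\big]\le e^{-\beta h^2n/4}\,\mathbb E_xe^{4\beta hn\vartheta}\le Ce^{-\beta h^2n/8}.$$

So $\mathbb E_x\mathcal R\le Cn\,e^{C\varepsilon_0r^2n-\beta h^2n/8}$. Since $h/r$ is constant, part 3 follows for small $\varepsilon_0$ and large $n$. ∎

### A.2 Proof of Theorem 3

We will choose a small $r\le r_0$, and we set $\delta=r^2$ and $U=U_L(r)$. Given $X^L=x\in U$, formula (4) shows that $Z$ has density $e^{nF(x)}$ with respect to $\gamma$, where

$$F(x)=-\tau\mathcal D(x)+\tfrac12\langle K^{-1}-(K+x)^{-1},w\rangle,$$

$$\mathcal D(x)=\tfrac12\log\det(\mathrm{Id}+K^{-1}x)-\tfrac12\langle K^{-1}-(K+x)^{-1},K\rangle,$$

with $\tau=k/n$ and $w=w(y)$. The function $\mathcal D$ is a relative entropy, so it is non-negative for real $x$. It satisfies $\mathcal D(x)=\frac12\langle x,Bx\rangle+O(|x|^3)$. We study

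$$p(w)=\mathbb E\big[1_U(X^L)e^{nF(X^L)}\big]$$

for arbitrary real $\tau\in[0,\kappa]$ and $|w|\le\delta$.

**Removing the quadratic term.** When $\tau$ is of order one, $F$ is too large for Proposition 12. We use the Hubbard–Stratonovich identity [Hub59]. Put $Q=(\tau B)^{1/2}$ and $\tilde F(x)=F(x)+\frac\tau2\langle x,Bx\rangle$. On $|x|<r$ we have $\|\tilde F\|_\infty\le Cr^3$, even for complex $|w|<2\delta$. For an independent $v\sim\mathcal N(0,\mathrm{Id}/n)$ in $\mathbb S_L$,

$$p(w)=\mathbb E\big[1_U(X^L)\exp\big(n\tilde F(X^L)+\mathrm in\langle Qv,X^L\rangle\big)\big].\tag{11}$$

Let $r'=\theta r$, with $\theta\le1$ so small that $|Qv|\le\varepsilon r/2$ for complex $|v|<r'$. Take $r$ small enough that $\|\tilde F\|_\infty<\varepsilon r^2/2$. For $|v|<r'$ define

$$H_\omega(v)=\Psi_\omega\big(\tilde F+\mathrm i\langle Qv,\cdot\rangle\big)+\tfrac12\langle v,QVQv\rangle.$$

By the first bound in (7) and the Schwarz lemma in $\omega$, replacing $\Psi_\omega$ by $\Psi_0$ costs at most $C_rm|\omega|$. Applied to $\zeta\mapsto\Psi_0(\zeta\tilde F+\mathrm i\langle Qv,\cdot\rangle)$, the Schwarz lemma shows that deleting $\tilde F$ costs at most $2\|\tilde F\|_\infty$. Estimate (8) handles what remains, so

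$$\|H_\omega\|_\infty\le C_rm|\omega|+Cr^3+C\theta^3r^2.$$

Let $\eta=\frac14\min(\frac14,\varepsilon_0,c_0,c)$, with $c$ from (7). Choose $\theta$, then $r$, and then $c'\le\min(c_r,c_{r'})$ so small that

$$\|\tilde F\|_\infty\le\eta r'^2,\qquad\|H_\omega\|_\infty\le\eta r'^2\quad\text{for }|\omega|<2c'/m.$$

These choices are now fixed, and we assume $m\le c'n$.

**Integrating over $v$.** Multiplying the law of $v$ by $e^{-n\langle v,QVQv\rangle/2}$ gives $\det(\mathrm{Id}+QVQ)^{-1/2}$ times the law of $\bar\xi$, where $\xi\sim\mathcal N(0,(\mathrm{Id}+QVQ)^{-1})$. This $\xi$ defines a step from $\{0\}$ to $\mathbb S_L$. Apply Proposition 10 to it with radius $r'$, and set

$$\Phi(\omega,w)=H_\omega(0)+T_\omega\big(H_\omega-H_\omega(0)\big)(0)-\tfrac\omega2\log\det(\mathrm{Id}+QVQ).$$

By (1) and stability, $\|V\|\le C$. After decreasing $c'$, part 2 of the proposition therefore gives $|\Phi|\le2\eta r'^2$.

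There are three errors in passing from (11) to $e^{n\Phi(1/n,w)}$:

- discarding $|v|\ge r'$ costs at most $Ce^{(\eta-1/4)r'^2n}$;
- using (7) costs at most $e^{-cr^2n}$;
- using part 3 of Proposition 10 costs at most $e^{(\eta-c_0)r'^2n}$.

Each is at most $Ce^{-3\eta r'^2n}$, while $|e^{n\Phi}|\ge e^{-2\eta r'^2n}$. Since $p\ge0$, taking moduli gives

$$p(w)=e^{n\operatorname{Re}\Phi(1/n,w)}\big(1+O(e^{-\eta r'^2n})\big).$$

Let $\Phi_j$ be the real part of the $j$th Taylor coefficient of $\Phi$ in $\omega$. For $j\le m$ this coefficient is independent of $n$ and $m$, and it is holomorphic in $|w|<2\delta$. Cauchy's estimate with $m=\max(j,1)$ bounds it by $C(Cj)^j$.

The Taylor remainder after order $m$ at $\omega=1/n$ is at most $2(m/(2c'n))^{m+1}$. Multiplied by $n$, this is at most $(Cm/n)^m$. Also $(Cm/n)^m\ge e^{-n/(eC)}$ for all $m$, so a large $C$ absorbs the exponential error. For $m\le cn$ we conclude that

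$$p(w)=(1+\mathfrak e)\exp\Big(\sum_{j=0}^mn^{1-j}\Phi_j(w;\tau)\Big),\qquad|\mathfrak e|\le(Cm/n)^m.\tag{12}$$

**The remaining mass.** The law of $Z$ is $1_{\{|w|\le\delta\}}p(w)\gamma+\nu$, where $\nu\ge0$ has mass at most $p_L(r)+\mathbb P(|w(Z)|>\delta)$. Write

$$w(Z)=\tau X^L+\frac1n\sum_{i\le k}\big(z_i^L(z_i^L)^T-\Sigma^L\big).$$

By Lemma 11 and (6), $|X^L|\le\delta/(2\kappa)$ outside an event of probability $Ce^{-cn}$. Given such an $X^L$, the sum has at most $\kappa n$ independent centred terms with a uniformly bounded exponential moment. Bernstein's inequality bounds the second term by $\delta/2$ outside probability $Ce^{-cn}$. This proves the decomposition, and hence (2).

**The leading coefficients.** Fix $L$ and $\tau$, take $m=1$, and let $n\to\infty$. The Schwarz lemma gives $n|\Psi_{1/n}(f)-\Psi_0(f)|\le C\|f\|_\infty$ for admissible $f$. Apply (7) and (8) to $f=\langle t,\cdot\rangle/\sqrt n$. For every complex $t$,

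$$\mathbb E\big[1_U(X^L)e^{\sqrt n\langle t,X^L\rangle}\big]\to e^{\langle t,Vt\rangle/2}.$$

So $\sqrt nX^L$ converges in law to $\Xi\sim\mathcal N(0,V)$, and each of its exponential moments on $\{X^L\in U\}$ stays bounded. For $w=u/\sqrt n$, the inequality $\mathcal D\ge0$ gives $nF(x)\le C|u|\sqrt n|x|$ on $U$. By uniform integrability,

$$p(u/\sqrt n)\to\mathbb Ee^{-\frac\tau2\langle\Xi,B\Xi\rangle+\langle Bu,\Xi\rangle}=\det(\mathrm{Id}+\tau BV)^{-1/2}\,e^{\frac12\langle Bu,V(\mathrm{Id}+\tau BV)^{-1}Bu\rangle}.$$

Comparison with (12) identifies $\Phi_1(0;\tau)$ and the quadratic Taylor polynomial of $\Phi_0$. Cauchy's estimates in $w$ give the uniform remainders in (3). ∎

### A.3 Proof of Theorem 4

Conditioning on $\Sigma^L$ gives $\mathbb Ee^{\mathrm i\lambda\cdot Z}=\mathbb Ee^{-\langle A_\lambda,\Sigma^L\rangle/2}$. The integrand lies in $(0,1]$, so the event $X^L\notin U_L(r_0)$ contributes at most $e^{-c_*n}$. On its complement, apply Proposition 12 with $r=r_0$ and $F(x)=-\langle A_\lambda,x\rangle/(2n)$.

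The main term $\exp(-\frac12\langle A_\lambda,K\rangle+n\Psi_{1/n}(F))$ has modulus at least $e^{-C|\lambda|^2}$. When $|\lambda|^2\le cn$ with $c$ small, both errors are exponentially small relative to it. Let $\psi_j$ be the real parts of the Taylor coefficients of $\Psi_\omega(F)$, and truncate as in (12).

The formula for $\psi_0$ is (8), and $\Psi_\omega(0)=0$ gives $\psi_j(0)=0$. If $L=1$, the only step acts on a linear function. Then $R=0$ and $S\equiv1$, so $\Psi_\omega=\Psi_0$. ∎

### A.4 Proof of Theorem 8

We must verify stability and (6) with constants independent of $L$. The deterministic picture is that of [PLR+16, SGGS17]. A negative power of the separation is a standard Lyapunov function for two-point motions; see [BS88]. In this proof, constants depend on $\varphi$, $b$ and the inputs.

Put $\Sigma^0=K^0$. For large enough $\bar q$, both the Markov chain $\Sigma^\ell$ and the continuous map $\mathcal K$ preserve the compact set

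$$\mathcal X=\{\Sigma:\Sigma\succeq b\mathbf 1\mathbf 1^T,\ \Sigma_{\alpha\alpha}\le\bar q\text{ for all }\alpha\},$$

which contains $K^0$. Call an event *likely* if it fails with probability at most $e^{-cn}$ for large $n$, uniformly over the starting states under discussion. Hoeffding's inequality and uniform continuity of $\mathcal K$ give the following.

(∗) For any fixed number of layers and any fixed tolerance, the chain is likely to follow the iterates of $\mathcal K$ within that tolerance.

**The deterministic recursion.** Diagonal entries evolve by $\mathcal V(q)=b+\mathbb E\varphi(u)^2$, where $u=\sqrt qG$. By concavity,

$$0\le q\mathcal V'(q)=\mathbb E[u\varphi'(u)\varphi(u)]\le\mathcal V(q)-b.$$

So $\mathcal V$ is a contraction in the variable $\log q$, with constant $1-b/\bar q$. Its iterates converge to $q_*$ uniformly on $[b,\bar q]$, and $0\le\mathcal V'(q_*)<1$.

When both variances equal $q_*$, Mehler's formula shows that a correlation $s$ evolves by $\mathcal C(s)=\sum_j\varpi_js^j$. The $\varpi_j$ are non-negative and sum to $1$. Moreover $\varpi_0=b/q_*>0$, the other even coefficients vanish, and $\sum j\varpi_j=\chi>1$.

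Thus $\mathcal C$ is increasing on $[-1,1]$ and strictly convex on $[0,1]$. It has exactly one fixed point $s_*$ in $(0,1)$, and $0\le\mathcal C'(s_*)<1$. For $s\le0$ we have $\mathcal C(s)\ge\varpi_0+(1-\varpi_0)s>s$. By monotonicity, the iterates converge to $s_*$ uniformly on compact subsets of $[-1,1)$. Let

$$K^*=q_*\big((1-s_*)\mathrm{Id}+s_*\mathbf 1\mathbf 1^T\big),$$

which is positive definite.

**Separation in one layer.** Fix $\alpha\ne\beta$, and let $(u,u')$ be these two coordinates of $\mathcal N(0,\Sigma)$. Write $u'=au+\sqrt vG$ with $G$ independent of $u$, and put $\Delta=\mathbb E(u'-u)^2$. Represent $\Sigma-b\mathbf 1\mathbf 1^T$ as the Gram matrix of vectors $h_1,\dots,h_d$. Then

$$v=\min_{a'}\big[b(1-a')^2+|h_\beta-a'h_\alpha|^2\big],\qquad\Delta=|h_\beta-h_\alpha|^2,$$

with the minimum at $a'=a$. It follows that $|1-a|\le\sqrt{v/b}$ and $v\le\Delta\le Cv$.

Assume $v>0$, and write $\Sigma^+,v^+,\Delta^+$ for the values in the next layer. The ratio $\Delta^+/\Delta$ is the average of $n$ independent copies of $\xi=(\varphi(u')-\varphi(u))^2/\Delta$. With the standard Gaussian $g=(u'-u)/\sqrt\Delta$,

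$$cg^2e^{-C(u^2+u'^2)}\le\xi\le Cg^2.$$

Hence $\mathbb E\xi^{-s}\le C$ for some small $s>0$. For $n\ge2/s$, the AM–GM and Jensen inequalities give $\mathbb E(\Delta/\Delta^+)^2\le(\mathbb E\xi^{-2/n})^n\le C$. So $v^+>0$ almost surely, and

$$\mathbb E(v/v^+)^2\le C.\tag{13}$$

Next, $v^+=\Delta^+-(\Sigma^+_{\alpha\beta}-\Sigma^+_{\alpha\alpha})^2/\Sigma^+_{\alpha\alpha}$. The three quantities

$$\Delta^+/v,\qquad(\Sigma^+_{\alpha\beta}-\Sigma^+_{\alpha\alpha})/\sqrt v,\qquad\Sigma^+_{\alpha\alpha}$$

are averages of iid variables bounded by $C(1+g^2)$, and the last is at least $b$. By Bernstein's inequality, $v^+/v$ is likely to be within any fixed tolerance of $v(\mathcal K\Sigma)/v$.

The minimum formula for $v$, Cauchy–Schwarz and Gaussian integration by parts give

$$v(\mathcal K\Sigma)\ge\mathbb E\operatorname{Var}(\varphi(u')\mid u)\ge v\,\mathbb E\big[\mathbb E[\varphi'(u')\mid u]^2\big].$$

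The last expectation is a positive continuous function on $\mathcal X$. It equals $\chi$ when $v=0$ and $\Sigma_{\alpha\alpha}=q_*$. So there are $0<\lambda_0<1<\lambda_1$ and $\eta_1>0$ such that:

- $v^+\ge\lambda_0v$ is likely from every state with $v>0$;
- $v^+\ge\lambda_1v$ is likely if also $v\le\eta_1$ and $|\Sigma_{\alpha\alpha}-q_*|\le\eta_1$.

**Separation at all depths.** Write $v_\ell=v(\Sigma^\ell)$. By (∗) and the contraction of $\mathcal V$, there is $T_0$ such that, for any fixed $T$ and any starting state, the variance condition is likely to hold in layers $T_0,\dots,T$. Choose $T$ with $\lambda_1^{T-T_0}\lambda_0^{T_0}\ge4$. Given $\Sigma^\ell$, it is then likely that

$$v_{\ell+T}\ge\min(4v_\ell,\lambda_0\eta_1).\tag{14}$$

Let $\eta_2=\min(\lambda_0\eta_1,\lambda_0^Tv(K^0))$, which is positive because the inputs are distinct. Put $f_\ell=(\eta_2/v_\ell)1_{\{v_\ell<\eta_2\}}$. On the event (14), $f_{\ell+T}\le f_\ell/4$. On its complement we use $f_{\ell+T}\le(1+f_\ell)v_\ell/v_{\ell+T}$, Cauchy–Schwarz and (13). For large $n$,

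$$\mathbb E[f_{\ell+T}\mid\Sigma^\ell]\le\tfrac14f_\ell+(1+f_\ell)C^{T/2}e^{-cn/2}\le\tfrac12f_\ell+e^{-c'n}.$$

For $\ell<T$ it is likely that $v_\ell\ge\lambda_0^\ell v_0\ge\eta_2$, so the same estimate on the complement gives $\mathbb Ef_\ell\le e^{-c'n}$. By induction,

$$\sup_\ell\mathbb P(v_\ell<\eta_2)\le\sup_\ell\mathbb Ef_\ell\le2e^{-c'n}.\tag{15}$$

Decrease $\eta_2$ and $c'$ so that the probability bound holds for every pair $\alpha\neq\beta$.

**Convergence to $K^*$.** Fix $\epsilon>0$. Consider the states in $\mathcal X$ with all variances equal to $q_*$ and $v\ge\eta_2$ for all pairs. Their correlations are bounded away from $1$, so some iterate $\mathcal K^{T_1}$ maps them all strictly within $\epsilon/2$ of $K^*$. By compactness, this remains true when the variances are only within some $\eta_3>0$ of $q_*$.

By (15), (∗) and the contraction of $\mathcal V$, the state $\Sigma^{\ell-T_1}$ is likely to be of this kind, uniformly over large $\ell$. Applying (∗) once more gives an $\ell_0$ such that, for large $n$,

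$$\sup_{\ell\ge\ell_0}\mathbb P(|\Sigma^\ell-K^*|>\epsilon)\le e^{-cn}.\tag{16}$$

Letting $n\to\infty$ at fixed $\ell\geq\ell_0$ shows that $|K^\ell-K^*|\le\epsilon$. Hence $K^\ell\to K^*$.

**Stability and (6).** The convergence of $K^\ell$ gives the eigenvalue condition in Definition 1. It also gives $J_\ell\to D\mathcal K(K^*)$, because $\mathcal K$ is smooth on positive definite matrices. If the variances are listed first, $D\mathcal K(K^*)$ is triangular, with diagonal entries $\mathcal V'(q_*)$ and $\mathcal C'(s_*)$. Its spectral radius is below $1$. In a suitable norm, all but finitely many $J_\ell$ therefore have norm at most some $\rho<1$. This proves stability at all depths with one pair $(M,\rho)$.

Finally, take $\epsilon=r_0/(3M)$ in (16). For large $\ell$, the space $\mathbb S_\ell$ contains all symmetric matrices, and $|\Sigma^\ell-K^*|\le\epsilon$ implies $X^\ell\in U_\ell(r_0)$. Lemma 11 covers the finitely many remaining layers. This proves (6) for every $L$, so the proofs in A.2 and A.3 apply. ∎

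## References

[AL05] S. Albeverio and S. Liang. Asymptotic expansions for the Laplace approximations of sums of Banach space-valued random variables. *Ann. Probab.*, 33(1):300–336, 2005.

[Bol86] E. Bolthausen. Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields*, 72:305–318, 1986.

[BS88] P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80:169–215, 1988.

[Cel26a] L. Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.

[Cel26b] L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

[CP25] L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. Preprint, 2025.

[Cra38] H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.*, 736:5–23, 1938.

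[Dan54] H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 25:631–650, 1954.

[FHM+25] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, and G. Peccati. Quantitative CLTs in deep neural networks. *Probab. Theory Related Fields*, 2025. arXiv:2307.06092.

[Han24] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. *J. Mach. Learn. Res.*, 25, 2024.

[Hub59] J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 3:77–78, 1959.

[JDB23] A. Joudaki, H. Daneshmand, and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

[MPP+26] C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi, and D. Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276, 2026.

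[MPT24] C. Macci, B. Pacchiarotti, and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

[MRH+18] A. Matthews, M. Rowland, J. Hron, R. Turner, and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

[NO24] M. Nica and J. Ortmann. Improving the Gaussian approximation in neural networks: para-Gaussians and Edgeworth expansions. NeurIPS 2024 workshop paper.

[NO26] M. Nica and J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

[PLR+16] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

[SGGS17] S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. In *ICLR*, 2017.

[Vog24] Q. Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958, 2024.

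[Yai20] S. Yaida. Non-Gaussian processes and neural networks at finite widths. In *Mathematical and Scientific Machine Learning*, PMLR 107:165–192, 2020.
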